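# A Polynomial-Time On-Line Algorithm for Dynamic Programs Whose Values Are Monotone in a Scalar Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papadaki & Powell (2003) proved that their DOME algorithm converges to a discrete monotone function when every cell is sampled with probability bounded away from zero. The reason for using monotonicity in dynamic programming, however, is to avoid visiting every state. We show that this can be done. Suppose that the relative action values of an unknown average-reward problem equal a known term plus an unknown nondecreasing function of a known index. The index ranges over $w$ chains of $S$ cells, and the rewards and both terms lie in $[0,1]$. We give a variant of DOME whose regret on a single trajectory of length $T$ is $O(w^{1/2}(\log S)^{1/3}T^{5/6}\log^{1/6}(T/\delta))$ with probability $1-\delta$. Its running time is polynomial in $T$, $w$, $\log S$ and the number of actions. It needs no resets, no smoothness and no further assumption on the transitions. The result extends to finite horizons with independent, identically distributed initial states and to zero-sum games of the same form. We also show that polynomial dependence on $w$ and $\log S$ is unavoidable, although our upper and lower exponents differ.

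---

Dynamic programs for batch service, storage and equipment replacement have value functions that are monotone in the state. Papadaki & Powell (2002) found experimentally that a forward algorithm, which updates only the states on its own sample paths, improves greatly if monotonicity is restored after each update. Papadaki & Powell (2003) isolated this update as the DOME algorithm and proved that it converges when all cells keep being sampled. Jiang & Powell (2015) proved a corresponding theorem for finite-horizon dynamic programs in which every state is visited infinitely often.

Under these sampling conditions an ordinary lookup table converges as well, and Papadaki & Powell (2003) close by suggesting that their condition might be relaxed. We take up the question in the form that matters for control. Can a forward algorithm that knows only that the value function is monotone learn to act almost optimally, with experience and computation polynomial in the *logarithm* of the number of cells?

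The difficulty is exploration. An algorithm that stays optimistic about every cell it has not ruled out can be led through the $S$ cells one at a time. An algorithm that groups cells into blocks avoids this, but underestimates part of any block inside which the value function jumps. The error then spreads, because each estimate is used to form the observations for others.

Our algorithm works with blocks and lets these errors occur. It tries to earn a target reward per step, using the averaging step of DOME and the downward half of its monotonicity step. If the estimates fall below a fixed floor, it bisects every block at which the *estimate* jumps and starts again. We prove that, if the target was attainable with a small margin, one of these blocks contains a jump of the *true* function, however far the errors have spread. The total variation of a monotone function limits how often this can happen.

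Monotonicity is known to help when the model is given. Halman, Klabjan, Li, Orlin & Simchi-Levi (2014) obtain approximation schemes for scalar monotone dynamic programs by binary search, which requires evaluating states of the algorithm's choice. Chatterjee & Sen (2021) obtain regret of order $T^{2/3}$, up to logarithms, for isotonic contextual bandits, where decisions do not affect later states.

For unknown dynamics, the optimistic Q-learning algorithms of Jin, Allen-Zhu, Bubeck & Jordan (2018) and Wei, Jafarnia-Jahromi, Luo, Sharma & Jain (2020) have regret polynomial in the number of states. The results closest to ours are those of Dong, Van Roy & Zhou (2019, 2022). They allow general dynamics, but take an aggregation of the states as given and pay its approximation error at every step. Any fixed aggregation that merges two cells of a chain has constant error for some monotone step function. Sinclair, Banerjee & Yu (2019) refine the aggregation adaptively under a Lipschitz condition. Their bounds are polynomial in a covering number, which in our setting can be $S$.

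Knowing only that the optimal action values lie in a simple class is not enough in general. For linear classes, Weisz, Amortila & Szepesvári (2021) prove an exponential lower bound. General positive results add conditions on the transitions, such as closure of the class under the Bellman operator and a coverage bound (Xie, Foster, Bai, Jiang & Kakade 2023), or combine coverage with resets (Mhammedi, Foster & Rakhlin 2024).

Several of our ingredients come from earlier work. Optimistic initial values and running minima are used by Wei et al. (2020). Splitting cells where the estimate changes sharply goes back to the parti-game algorithm of Moore & Atkeson (1995) and to Munos & Moore (2002). Refining a few suspects, one of which must be responsible for a failure, follows the pattern of the reweighting argument of Clarkson (1995).

Our contribution is a polynomial-time algorithm for which monotonicity of a bounded value function is a sufficient assumption. It reaches average regret $\varepsilon$ within $O(w^3\varepsilon^{-6}\log^2S\,\log(T/\delta))$ steps of one trajectory. We know of no earlier polynomial-time algorithm with such a guarantee, even for finite horizons.

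Section 1 defines the problem and section 2 states the algorithm. Section 3 proves the regret bound, and section 4 applies it to several classes of dynamic programs. Section 5 gives the lower bound and section 6 concludes.

## 1 Definitions

Fix integers $w\ge1$ and $S\ge2$, and put $q=\lceil\log_2S\rceil$. The set of *cells* is $Z=\{1,\dots,w\}\times\{1,\dots,S\}$. Each set $\{i\}\times\{1,\dots,S\}$, in its natural order, is a *chain*. A function on $Z$ is *monotone* if it is nondecreasing on every chain.

At step $t=1,2,\dots$ the controller is shown a *menu*. This is a set $A_t$ of actions, with a number $c_t(a)$ and a cell $z_t(a)$ for each $a\in A_t$. The controller chooses $a_t$ and then observes a reward $r_t$ and the next menu. We write $c_t=c_t(a_t)$ and $z_t=z_t(a_t)$. Let $\mathcal F_t$ contain the history up to and including the choice of $a_t$. For $u:Z\to\mathbb R$ define

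$$M_tu=\max_{a\in A_t}\{c_t(a)+u(z_t(a))\}.$$

The map $M_t$ preserves order and commutes with the addition of constants.

**Assumptions**

1. All $r_t$ and $c_t(a)$ lie in $[0,1]$, and $1\le|A_t|\le A$.
2. There are a constant $g\le1$ and a deterministic monotone function $f:Z\to[0,1]$ such that, almost surely for every $t$,

$$g+c_t+f(z_t)\le E[\,r_t+M_{t+1}f\mid\mathcal F_t\,].\tag{1}$$

We call $(g,f)$ a *certificate*. The controller knows neither $g$ nor $f$. Its regret is

$$\operatorname{Reg}(n)=ng-\sum_{t=1}^nr_t .$$

The main example is a Markov decision process, on any state space, whose average-reward optimality equation

$$g^*+Q(s,a)=E\big[\,r+\max_{a'}Q(s',a')\,\big|\,s,a\big]\tag{2}$$

has a solution

$$Q(s,a)=c(s,a)+f(z(s,a))\tag{3}$$

with $c$ and $z$ known and $f$ as above. Then $g^*$ is the optimal average reward, and (1) holds with equality for $g=g^*$.

For instance, $c$ may be the immediate contribution and $z$ the post-decision state, with the chain label recording finite side information. If the action values are monotone in a scalar state $s$, we may take $c=0$ and $z=(a,s)$. Nonincreasing functions are handled by reversing the order. If $r$, $c$ and $f$ have ranges of known length at most $b$, we shift them and divide by $b$, which multiplies the regret bounds by $b$.

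We do not assume that the Bellman operator preserves monotonicity, that the cell determines the law of the next state, or that any particular cell is ever visited. Inequality (1) does not even require the process to be Markov.

## 2 Algorithm for control with monotone estimates

A *block* is a set of consecutive cells of one chain. The algorithm maintains a partition of $Z$ into blocks, a target $\rho$, and two numbers $x(B)$ and $u(B)$ for each block $B$. We also regard $u$ as a function on cells. If $B^+$ is the next block in the chain of $B$, let

$$\operatorname{jump}(B)=u(B^+)-u(B),$$

with $u(B^+)=1$ when $B$ is last. To *bisect* a block is to replace it by two blocks whose sizes differ by at most one.

The inputs are the number of steps $T$, a number $\delta\in(0,1)$ and an integer $k\ge1$. Put

$$\varepsilon=\frac1k,\qquad\Lambda=\ln\frac{eT}{\delta},\qquad\alpha=\frac{\varepsilon^2}{9\Lambda},\qquad m=\Big\lceil\frac{\varepsilon T}{wq}\Big\rceil .$$

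Note that $\alpha\le1/9$.

**Bisecting DOME algorithm**

**Step 1** Make each chain a single block. Set $\rho=1$ and $t=1$.

**Step 2** Begin a new *phase* by setting $x(B)=u(B)=1$ for every block.

**Step 3** Choose an action $a_t$ attaining $M_tu$, and let $B_t$ be the block containing $z_t$. After observing $r_t$ and the next menu, compute

$$y_t=r_t-\rho-c_t+M_{t+1}u .$$

Then update

$$x(B_t):=(1-\alpha)x(B_t)+\alpha y_t,$$

$$u(B):=\min\{u(B),x(B_t)\}\quad\text{for }B=B_t\text{ and every earlier block of its chain.}$$

**Step 4** If $t=T$, stop. Otherwise apply the first of the following cases that holds, and continue with $t:=t+1$.

* If $\rho>0$ and $x(B_t)<-1$, the phase *fails*. Bisect every block that has more than one cell and a jump of at least $\varepsilon$. Set $\rho:=\rho-\varepsilon$ and go to step 2.
* If the phase has lasted $m$ steps, it *succeeds*. Set $\rho:=\min\{\rho+\varepsilon,1\}$ and go to step 2.
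* Otherwise go to step 3.

The target always lies in $\{0,\varepsilon,\dots,1\}$, and no phase lasts more than $m$ steps. Within a phase,

$$u(B)=\text{the smallest value taken so far by }x\text{ on }B\text{ or on a later block of its chain.}\tag{4}$$

Thus $u$ is monotone, satisfies $u\le\min\{x,1\}$, and does not increase during a phase.

## 3 Regret of the algorithm

Section 3.1 collects three lemmas, section 3.2 outlines the argument, and section 3.3 proves the main theorem. We fix a certificate $(g,f)$ throughout.

### 3.1 Some technical results

We use Hoeffding's lemma (Hoeffding 1963): if $X$ takes values in an interval of length $b$, then $E\,e^{\theta(X-EX)}\le e^{\theta^2b^2/8}$ for all real $\theta$. Define

$$\xi_t=r_t+M_{t+1}f-E[\,r_t+M_{t+1}f\mid\mathcal F_t\,].$$

For a step $t$, let $t_1<\dots<t_j=t$ be the steps of the same phase, up to $t$, at which the block $B_t$ was chosen. The averaged noise in this block is

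$$e_t=\sum_{i=1}^j\alpha(1-\alpha)^{j-i}\xi_{t_i}.$$

**Lemma 3.1** *The event $\mathcal G=\{e_t\ge-\varepsilon\text{ for all }t\le T\}$ has probability at least $1-\delta$.*

**Proof:** Fix $s,j\le T$. Let $s=\tau_1<\tau_2<\cdots$ be the steps from $s$ onward, in the phase of $s$, at which $B_s$ is chosen. Put $\lambda_t=\alpha(1-\alpha)^{j-i}$ if $t=\tau_i$ for some $i\le j$, and $\lambda_t=0$ otherwise. Then $\lambda_t$ is $\mathcal F_t$-measurable and $\sum_t\lambda_t^2\le\alpha$.

Since $r_t+M_{t+1}f\in[0,3]$, successive conditioning and Hoeffding's lemma give

$$E\exp\Big(-\theta\sum_t\lambda_t\xi_t-\frac{9\theta^2}8\sum_t\lambda_t^2\Big)\le1 .$$

Taking $\theta=4\varepsilon/(9\alpha)$ and using Markov's inequality, we obtain

$$P\Big(\sum_t\lambda_t\xi_t<-\varepsilon\Big)\le e^{-2\varepsilon^2/(9\alpha)}=e^{-2\Lambda}\le\delta/T^2 .$$

Every $e_t$ equals one of these $T^2$ sums. *Q.E.D.*

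**Lemma 3.2** *In a phase with $\rho>0$ we always have $x\ge-2$ and $u\ge-2$. There are at most $L=4wqk$ phases, and the partition never has more than $N=7w^2qk^2$ blocks.*

**Proof:** Before any step of such a phase, all values taken by $x$ in the phase are at least $-1$, so $u\ge-1$. Hence $y_t\ge-3$, and the new value of $x$ is at least $-1-2\alpha\ge-2$. The bound for $u$ follows from (4).

At most $T/m\le wqk$ phases succeed. The target starts at 1 and stays nonnegative, so at most $k+wqk\le2wqk$ phases fail. Allowing for one unfinished phase gives the bound $L$.

At a failure, the jumps in one chain are nonnegative and sum to at most 3. At most $3wk$ blocks are therefore bisected, and the number of blocks never exceeds $w+(2wqk)(3wk)\le N$. *Q.E.D.*

Write $\operatorname{osc}(B)=\max_Bf-\min_Bf$.

**Lemma 3.3** *The sum of $\operatorname{osc}(B)$ over all blocks that are ever bisected is at most $wq$.*

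**Proof:** A block obtained from a chain by $d$ bisections has at most $\lceil S/2^d\rceil$ cells, so it can be bisected only if $d\le q-1$. For a fixed chain and a fixed $d$, these blocks are disjoint intervals. Since $f$ is monotone with values in $[0,1]$, their oscillations sum to at most 1. *Q.E.D.*

### 3.2 Sketch of the regret proof

Let $\rho_t$ be the target in force at step $t$. We write $g-r_t=(\rho_t-r_t)+(g-\rho_t)$ and bound the two sums separately.

**Step 1** Every phase nearly earns its target, because a shortfall must be paid for by a fall in the estimates (proposition 1).

**Step 2** If a phase fails with a target well below $g$, the block where $f-u$ is largest has both a large oscillation and a large jump. The algorithm cannot identify this block, but it bisects it (proposition 2).

**Step 3** By lemma 3.3, the target cannot then spend much time well below $g$ (proposition 3).

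### 3.3 Our proof of the regret bound

Within a phase, $x_t,u_t$ denote the estimates before step $t$. We write $x_{t+1},u_{t+1}$ for the estimates just after it, before any restart.

**Proposition 1** *The sum of $\rho-r_t$ over any phase, or over any initial part of a phase, is at most $4N/\alpha$.*

**Proof:** If $\rho=0$ the sum is nonpositive, so let $\rho>0$. The choice of $a_t$ gives $c_t=M_tu_t-u_t(z_t)$. By the definition of $y_t$,

$$\rho-r_t=\big(M_{t+1}u_{t+1}-M_tu_t\big)+\big(M_{t+1}u_t-M_{t+1}u_{t+1}\big)+\big(u_t(z_t)-y_t\big).\tag{5}$$

The first terms telescope. Their sum is at most 1, since $M_tu_t\ge1$ at the start of the phase and $M_{t+1}u_{t+1}\le2$ always.

The second term is at most $\max_z(u_t-u_{t+1})(z)$. Because $u_t$ is monotone, this maximum is attained on $B_t$. On each block $u$ falls by at most 3 during the phase, so the second terms sum to at most $3N$.

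The third term is at most

$$x_t(B_t)-y_t=\frac{x_t(B_t)-x_{t+1}(B_t)}\alpha .$$

These quantities telescope block by block, and their sum is at most $3N/\alpha$ by lemma 3.2. Finally, $1+3N+3N/\alpha\le4N/\alpha$. *Q.E.D.*

The next proposition is the central step.

**Proposition 2** *On the event $\mathcal G$, a phase that fails with target $\rho\le g-2\varepsilon$ bisects a block $B$ with $\operatorname{osc}(B)\ge g-\rho-\varepsilon$.*

**Proof:** Let $u$ be the estimate at the end of the phase, and put

$$\Delta=g-\rho\in[2\varepsilon,1],\qquad D=\max_{z\in Z}\{f(z)-u(z)\}.$$

The phase failed, so $u<-1$ somewhere and $D>1$.

At every step of the phase we have $u_t\ge u\ge f-D$. Together with (1), this gives

$$y_t\ge r_t-\rho-c_t+M_{t+1}f-D\ge f(z_t)+\Delta-D+\xi_t .\tag{6}$$

This inequality holds path by path, so it does not matter that $D$ depends on later steps.

Put $\ell(B)=\min_Bf+\Delta-D$. Since $\Delta\le1<D$, the initial value $x(B)=1$ exceeds $\ell(B)$. After visits to $B$ at steps $t_1<\dots<t_j$,

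$$x(B)=(1-\alpha)^j+\sum_{i=1}^j\alpha(1-\alpha)^{j-i}y_{t_i}\ge\ell(B)+e_{t_j}\ge\ell(B)-\varepsilon ,$$

by (6) and because the weights sum to one. The function $\ell$ is nondecreasing along each chain. By (4), therefore,

$$u(B)\ge\min_Bf+\Delta-\varepsilon-D\qquad\text{for every block }B.\tag{7}$$

Now let $z$ attain the maximum defining $D$, and let $B$ be its block, so that $u(B)=f(z)-D$. Applying (7) to $B$ gives

$$\operatorname{osc}(B)\ge f(z)-\min_Bf\ge\Delta-\varepsilon>0 .$$

In particular, $B$ has more than one cell.

If $B$ has a successor, then $\min_{B^+}f\ge f(z)$. Applying (7) to $B^+$ gives

$$u(B^+)\ge f(z)+\Delta-\varepsilon-D\ge u(B)+\varepsilon .$$

If $B$ is last in its chain, its jump is $1-f(z)+D>1\ge\varepsilon$. In both cases $B$ is bisected. *Q.E.D.*

**Proposition 3** *On the event $\mathcal G$, for every $n\le T$,*

$$\sum_{t=1}^n(g-\rho_t)\le3\varepsilon T+3wqm .$$

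**Proof:** Put $\psi(\rho)=\max\{g-\rho-3\varepsilon,0\}$. Each phase has at most $m$ steps, so it suffices to show that the sum of $\psi(\rho)$ over all phases is at most $3wq$.

By proposition 2, the blocks bisected at a failure with target $\rho$ have total oscillation at least $\psi(\rho-\varepsilon)\ge\psi(\rho)$. By lemma 3.3, the failed phases contribute at most $wq$.

A successful phase with $\psi(\rho)>0$ has $\rho<1$ and moves the target from $\rho$ to $\rho+\varepsilon$. The target starts at 1 and moves in steps of $\varepsilon$. Each such move can therefore be matched with a distinct earlier move from $\rho+\varepsilon$ to $\rho$. That earlier move is a failure whose bisected blocks have total oscillation at least $\psi(\rho)$. Hence the successful phases also contribute at most $wq$.

The unfinished phase contributes at most $1\le wq$. *Q.E.D.*

We measure running time in arithmetic operations and comparisons.

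**Theorem 1** *Let assumptions 1 and 2 hold, and put $K=1011\,w^3q^2\Lambda$. With probability at least $1-\delta$, the Bisecting DOME algorithm satisfies*

$$\max_{n\le T}\operatorname{Reg}(n)\le6\varepsilon T+K\varepsilon^{-5}.\tag{8}$$

*It uses $O(AT\log N+LN)$ operations, with $L$ and $N$ as in lemma 3.2. For $k=\max\{1,\lfloor(T/K)^{1/6}\rfloor\}$ we have, with the same probability,*

$$\max_{n\le T}\operatorname{Reg}(n)\le42\,w^{1/2}q^{1/3}\Lambda^{1/6}\,T^{5/6}.\tag{9}$$

*If also $T\ge K$, the algorithm uses $O(A\log T)$ operations per step on average and stores $O(wq^{1/3}T^{1/3})$ numbers besides the current menu.*

**Proof:** On $\mathcal G$, propositions 1 and 3 and lemma 3.2 give

$$\operatorname{Reg}(n)\le\frac{4LN}\alpha+3\varepsilon T+3wqm\le1008\,w^3q^2\Lambda k^5+6\varepsilon T+3wq .$$

With lemma 3.1 this proves (8).

If $T\ge K$, the stated $k$ lies between $\frac12(T/K)^{1/6}$ and $(T/K)^{1/6}$, so the right side of (8) is at most $13K^{1/6}T^{5/6}$. If $T<K$, then $\operatorname{Reg}(n)\le T\le K^{1/6}T^{5/6}$. Since $13\cdot1011^{1/6}<42$, we obtain (9).

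The partition is fixed during a phase. Keep the blocks of each chain, in order, at the leaves of a balanced binary tree. Each leaf records $x(B)$ and its smallest value in the phase, and each internal node records the smallest such value below it. By (4), locating a cell, evaluating $u$ and making an update each take $O(\log N)$ operations. Bisecting and restarting take $O(N)$ operations per phase.

For $T\ge K$ and the stated $k$, we have $LN=28w^3q^2k^3\le T$ and $N\le7wq^{1/3}T^{1/3}$. *Q.E.D.*

## 4 Consequences for dynamic programs

Assumption 2 is only an inequality, which makes theorem 1 easy to transfer. Throughout this section $k$ is chosen as for (9). We first allow approximate monotonicity and several indices.

**Corollary 1** *Consider a Markov decision process with rewards in $[0,1]$, at most $A$ actions per state, and known maps $c(s,a)\in[0,1]$ and $z^1(s,a),\dots,z^d(s,a)\in Z$. Suppose that $g^*\in[0,1]$ and $Q$ satisfy (2), and that*

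$$\Big|Q(s,a)-c(s,a)-\max_{i\le d}f_i(z^i(s,a))\Big|\le\zeta\quad\text{for all }s,a$$

*for some monotone functions $f_i:Z\to[0,1]$. Then the algorithm, run on $wd$ chains and without knowledge of $\zeta$, satisfies with probability at least $1-\delta$*

$$Tg^*-\sum_{t=1}^Tr_t\le2\zeta T+42\,(wd)^{1/2}q^{1/3}\Lambda^{1/6}T^{5/6}.$$

*The conclusion also holds if "$=$" in (2) is replaced by "$\le$".*

**Proof:** Take $d$ disjoint copies of $Z$, and let $f=f_i$ on the $i$th copy. List each action $d$ times, giving its $i$th listing the cell $z^i(s,a)$ in the $i$th copy. For any listing,

$$g^*+c_t+f(z_t)\le g^*+Q(s_t,a_t)+\zeta\le E[\,r_t+M_{t+1}f\mid\mathcal F_t\,]+2\zeta .$$

Thus $(g^*-2\zeta,f)$ is a certificate. *Q.E.D.*

Taking all but one of the $f_i$ to be zero, we see that the controller need not know which of $d$ candidate indices is the right one. The last sentence of the corollary applies to the gain and relative action values of a stationary policy. The algorithm therefore competes with any policy whose own values have the form (3), even if the optimal values do not.

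Next we treat finite horizons, the setting of Papadaki & Powell (2002) and Jiang & Powell (2015).

**Corollary 2** *Consider $n$ episodes of an $H$-stage Markov decision process with independent, identically distributed initial states, at most $A$ actions per state, and nonnegative rewards totalling at most 1 per episode. Suppose that the optimal action values are $Q_h^*=c_h+f_h\circ z_h$, where $c_h\in[0,1]$ and $z_h\in Z$ are known and $f_h:Z\to[0,1]$ is monotone. Let $v$ be the optimal expected reward of an episode. Using forward passes only, the algorithm earns with probability at least $1-\delta$ a total reward of at least*

$$nv-84\,w^{1/2}H^{4/3}q^{1/3}\big(\ln(enH/\delta)\big)^{1/6}n^{5/6}.$$

**Proof:** Concatenate the episodes and use one copy of $Z$ for each stage. On copy $h$ put $f=f_h+(h-1)v/H$, and let $g=v/H$.

At a stage $h<H$, both sides of (1) equal $Q_h^*(s_t,a_t)+hv/H$. At stage $H$, both equal $E[r_t\mid\mathcal F_t]+v$, because the next menu starts a new episode. Since $f\in[0,2]$, we divide $r$, $c$, $f$ and $g$ by 2 and apply (9) with $wH$ chains and $T=nH$. *Q.E.D.*

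The index may also be continuous. We then obtain an almost sure limit theorem with no sampling assumption.

**Corollary 3** *Let assumptions 1 and 2 hold with $Z$ replaced by $\{1,\dots,w\}\times[0,1]$ and with $f$ continuous. For $i=1,2,\dots$, run the algorithm afresh for $2^i$ steps, with $\delta=2^{-i}$ and with $[0,1]$ cut into $2^i$ equal cells. Then, almost surely,*

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^nr_t\ge g .$$

**Proof:** Let $\omega_i$ be the largest oscillation of $f$ on a cell of run $i$, so that $\omega_i\to0$. Replacing $f$ on each cell by its value at the left endpoint gives a certificate with gain $g-\omega_i$. Apply (9) to each run and use the Borel–Cantelli lemma. Almost surely, for all large $i$, every initial part of run $i$ has regret at most

$$\omega_i2^i+O\big((wi)^{1/2}2^{5i/6}\big)=o(2^i).$$

Summing over the runs proves the claim. *Q.E.D.*

If $f$ has a known Lipschitz constant $\kappa$, the same rounding with $S=\lceil\kappa T\rceil+2$ adds at most 1 to (9). The regret then depends on $\kappa$ only through its logarithm.

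Finally, suppose that an opponent chooses from a finite set of actions at the same time as the controller, and that its choice is observed afterwards and included in $\mathcal F_t$. The menu now lists $c_t(a,b)$ and $z_t(a,b)$ for all pairs of actions. Let $M_tu$ be the value of the matrix game with entries $c_t(a,b)+u(z_t(a,b))$.

**Corollary 4** *Let assumptions 1 and 2 hold with this $M_t$, and let the controller draw its action in step 3 from a maximin strategy. With probability at least $1-2\delta$, $\operatorname{Reg}(T)$ is at most the right side of (9) plus $\sqrt{8T\ln(1/\delta)}$.*

**Proof:** The value of a matrix game preserves order, commutes with constants and lies between the extreme entries. The only change in section 3 is thus an additional term $M_tu_t-c_t-u_t(z_t)$ in (5), at steps with $\rho_t>0$. Given the past and the opponent's action, this term has nonpositive mean and lies in an interval of length 4. Hoeffding's lemma, used as in lemma 3.1, bounds the sum of these terms by $\sqrt{8T\ln(1/\delta)}$ with probability at least $1-\delta$. *Q.E.D.*

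## 5 A lower bound

We use the following result of Auer, Cesa-Bianchi, Freund & Schapire (2002, lemma A.1 and the proof of theorem A.2). Suppose that one of $\nu$ Bernoulli arms, chosen uniformly, has mean $\frac12+\Delta$, and that the others have mean $\frac12$. In $\tau$ plays, any algorithm chooses the good arm an expected number of times at most

$$\frac\tau\nu+\frac\tau2\sqrt{-\frac\tau\nu\ln(1-4\Delta^2)} .$$

For $\Delta\le\frac14$ we have $-\ln(1-4\Delta^2)\le5\Delta^2$. This number is then at most $3\tau/4$ whenever $\nu\ge2$ and $\tau\le\nu/(20\Delta^2)$.

**Theorem 2** *Let $k,R\ge1$ be integers with $wk\ge2$ and $S\ge k(wk)^R$, and let $T\le Rw^2k^4/12$. For every algorithm there is a finite Markov decision process, with at most $wk$ actions per state, that satisfies (2), (3) and assumptions 1 and 2 with $g=g^*$, and on which $E\operatorname{Reg}(T)\ge T/(16k)$.*

**Proof:** Put $G=wk$, $P=\lfloor G/2\rfloor$, $\Delta=1/(4k)$ and $\tau=\lceil Gk^2/4\rceil$. Starting from the bottom of each chain, mark off $k$ consecutive *segments* of $G^R$ cells. Each of the $G$ segments has an active interval, initially the whole segment.

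We generate a random sequence of menus in $R$ rounds. Each round has $P$ epochs of $\tau$ steps. At the start of a round, declare all segments unused and cut each active interval into $G$ equal consecutive parts.

Throughout epoch $p$, the menu has one action for each unused segment, and its cell is the last cell of part $p$. One unused segment is chosen uniformly and secretly. After the epoch it is declared used, and part $p$ becomes its active interval for the next round. A segment never chosen in the round keeps part $G$.

After $R$ rounds each active interval is a single cell. Call a cell of a segment *high* if it is at or above that cell. In every epoch exactly one offered cell is high, namely that of the chosen segment. Given the earlier choices, menus and rewards, it is uniformly distributed over the current menu.

For a cell $z$ in the $i$th segment of its chain, put

$$f(z)=(i-1)\Delta+\Delta\mathbf 1\{z\text{ is high}\},$$

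and put $f=k\Delta$ above the segments. This function is monotone. An action with cell $z$ has $c=(k-i)\Delta$ and a Bernoulli reward with mean $\frac12+\Delta\mathbf 1\{z\text{ is high}\}$.

The state consists of a clock and the current menu. It advances through the generated sequence whatever action is taken, and the last state is absorbing. The maximum of $c+f$ on every generated menu is $k\Delta$. Hence (2) and (3) hold with $g^*=\frac12+\Delta$.

Each epoch is a bandit problem with $\nu\ge G/2+1$ arms, and $\tau\le0.8\,\nu k^2=\nu/(20\Delta^2)$. The expected regret of an epoch, or of an initial part of one, is therefore at least $\Delta/4$ times its length. The epochs cover $RP\tau\ge Rw^2k^4/12\ge T$ steps. Averaged over the construction, the expected regret is at least $T\Delta/4$, so some outcome of the construction attains this bound. *Q.E.D.*

For $\varepsilon\le1/32$ and $S\ge(w/\varepsilon)^2$, theorem 2 shows that reaching expected average regret below $\varepsilon$ requires

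$$\Omega\Big(\frac{w^2\log S}{\varepsilon^4\log(w/\varepsilon)}\Big)$$

steps in the worst case, whatever the running time. The case $w=2$, $k=1$ shows that order $\log S$ steps are needed even with two actions.

## 6 Conclusions

When a bounded value function is monotone in a known scalar index, a forward algorithm can learn to act almost optimally with experience and computation polynomial in the number of bits of the index. Beyond the averaging and downward projection of DOME, the algorithm needs only optimistic restarts, a moving target and bisection at the jumps of its own estimate.

The guarantee concerns the reward earned, and the estimates need not be accurate at every cell. A bound on the range of the values must be known. The cost is polynomial in the number of chains, as theorem 2 shows it must be, so the result does not remove the curse of dimensionality for general componentwise orders. Finally, up to logarithms, our algorithm uses $w^3\varepsilon^{-6}$ steps and our lower bound is $w^2\varepsilon^{-4}$. We have not determined the best exponents attainable in polynomial time.
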